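# Online Variance Minimization against Adaptive Adversaries in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online variance minimization, where a learner plays unit vectors in $\mathbb R^n$ for $T$ rounds and pays quadratic losses given by dense matrices of arbitrary rank. Hazan, Kale and Warmuth (COLT 2010) asked whether the regret of Matrix Hedge is attainable in $O(n^2)$ time per round. Against an adaptive adversary, which Matrix Hedge tolerates, the best known time is $\tilde O(\min\{T^{1/4}n^2,n^\omega\})$. We give a learner with regret $O(\sqrt{T\log n})$ against adaptive adversaries and expected amortized time $\tilde O(n^2)$, for all $n$ and $T$. In time $\tilde O(n^{2+o(1)})$ we obtain either the small-loss regret $O(\sqrt{L^*\log n}+\log n)$ or a worst-case time bound for every round. The method comes from exact unlearning: stored samples are carried across a change of the data by a rejection test, and are recomputed only rarely. We also show that regret $O(\sqrt{T\log n})$ requires $\Omega(n^2/\log n)$ operations per round.

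## 1 Introduction

Online variance minimization is the matrix analogue of prediction with expert advice (Warmuth and Kuzmin, 2006). In each round a learner picks a unit vector $w_t$, a matrix $0\preceq C_t\preceq I$ is revealed, and the learner pays $w_t^\top C_tw_t$. Replacing $C_t$ by $I-C_t$ gives the online eigenvector problem. Matrix Hedge attains the minimax regret $O(\sqrt{T\log n})$, but it computes a matrix exponential in every round. Hazan, Kale and Warmuth (2010) asked whether the same regret can be had in $O(n^2)$ time per round, the cost of reading $C_t$.

**Why adaptive adversaries?** The guarantee of Matrix Hedge holds even when the losses react to the learner's past plays. This is needed when the learner is one player in a game, as in primal-dual methods for semidefinite programming. It is also the model in which Allen-Zhu and Li (2017) and Carmon et al. (2019) studied the problem. Their learners draw a fresh sample in each round, using $\tilde O(T^{1/4})$ matrix-vector products. The obvious way to save time is to update the previous play slightly, but an adaptive adversary defeats this.

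**Example 1.1.** Suppose that $\langle w_t,w_{t-1}\rangle^2\ge 1/2$ in every round. The adversary sets $C_t=w_{t-1}w_{t-1}^\top$. The learner pays at least $(T-1)/2$, while the best fixed vector pays at most $T/n$.

A fast learner therefore has to reuse computation without reusing randomness that it has revealed. Exact unlearning offers a way to do so. Nguyen-Tang and Arora (2026) consider online learners driven by prefix sums. When one summand changes, they keep a stored sample if it passes a rejection test, and retrain only if it fails. Retraining is rare, yet the sample has exactly the required distribution. We apply this idea to the arrival of a new loss matrix, with the following results.

1. We give a learner that maintains a pool of $m$ samples by rejection tests. It satisfies the loss bound of Matrix Hedge against adaptive adversaries. It retrains at most $T/m+\eta L^*+\ln n+2$ times in expectation, where $\eta$ is the learning rate and $L^*$ is the loss of the best vector (Section 3).

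2. We implement this learner with regret $O(\sqrt{T\log(n/\delta)})$, with probability $1-\delta$, in expected amortized time $\tilde O(n^2)$. This answers the question of Hazan, Kale and Warmuth for adaptive adversaries, up to logarithmic factors in the amortized time. Time $\tilde O(n^{2+o(1)})$ suffices for the small-loss bound, or alternatively for a worst-case time bound in every round (Section 4).

3. We show that a learner that reads $q$ matrix entries per round has regret $\Omega(\min\{T,n\sqrt{T/q}\})$. Our running time is therefore nearly optimal (Section 4.1).

**Overview of Techniques.** The rejection idea meets three obstacles here.

- A new loss rotates the eigenvectors of the Matrix Hedge density, so a sample must be edited as well as tested. We multiply it by a contraction and keep it with probability equal to its squared norm. A multivariate Golden–Thompson inequality shows that a sample survives with probability at least the corresponding ratio of partition functions. This one inequality bounds both the loss and the number of retrainings.

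- A sample that has been played is known to the adversary, so we delete it. Given everything the adversary has seen, the other samples remain exactly independent and identically distributed. They all undergo products with the same matrices, and fast rectangular multiplication handles $n^{0.17}$ of them for nearly the price of one.

- For large $T$, a pool of that size is too small to pay for its retraining. An occasionally rebuilt preconditioner removes the polynomial dependence of the retraining cost on $T$.

**Related Work.** Perturbed-leader methods avoid the matrix exponential, but their regret bounds for dense losses are of order $\sqrt{nT}$ (Garber et al., 2015; Kotłowski and Warmuth, 2015). Allen-Zhu and Li (2017) obtained regret $\tilde O(\sqrt T)$ in time $\tilde O(\min\{T^{1/4}n^2,n^\omega\})$ per round, where $\omega<2.38$ is the matrix multiplication exponent. Carmon et al. (2019) sharpened the regret to $O(\sqrt{T\log n})$. These are the best results we know of for our setting.

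For *oblivious* adversaries, the recent preprint *Nearly Optimal Online PCA with Linear Memory* (2026) attains regret $O(\sqrt{T\log n\log T})$ with one stored vector and one matrix-vector product per round. Its analysis, like ours, averages over step sizes using complex analysis. We claim no improvement in running time for oblivious adversaries.

The scheme of testing and retraining that we take from Nguyen-Tang and Arora (2026) goes back to Ullah et al. (2021) and Ullah and Arora (2023). We do not use their tree of Gaussian noise. Several other ingredients have known sources:

- For diagonal losses and coordinate vectors, our test is the shrinking dartboard of Geulen et al. (2010). In general it has the form of a quantum trajectory step (Dalibard et al., 1992).
- The edit is a variant of the update of Oja (1982). Its random phase is the one in the trace inequality of Sutter et al. (2017).
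- Discarding exposed randomness resembles sketch switching (Ben-Eliezer et al., 2020).
- Stale preconditioners and batched rectangular products are familiar from interior point methods (Lee and Sidford, 2015; Cohen et al., 2019).
- The reduction from exponentials to linear systems follows Orecchia et al. (2012).

## 2 Problem Setup and Preliminaries

**Interaction Protocol.** Fix $n\ge2$ and a known horizon $T$. In round $t$ the learner chooses a unit vector $w_t\in\mathbb R^n$. At the same time the adversary chooses a real symmetric matrix $0\preceq C_t\preceq I$, as any function of $w_1,\dots,w_{t-1}$ and its own coins. Both choices are then revealed.

**Regret Minimization.** Let $Y_t=\sum_{s\le t}C_s$ be the prefix sums, and write
$$L=\sum_{t=1}^T w_t^\top C_tw_t,\qquad L^*=\lambda_{\min}(Y_T),\qquad R(T)=L-L^*.$$
For $\eta\in(0,1]$, define
$$Z_t=\operatorname{tr}e^{-\eta Y_t},\qquad W_t=e^{-\eta Y_t}/Z_t .$$
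Matrix Hedge plays a random unit vector with second moment $W_{t-1}$. It satisfies $\mathbb EL\le(\eta\,\mathbb EL^*+\ln n)/(1-e^{-\eta})$ (Warmuth and Kuzmin, 2006).

**Cost Model.** We count arithmetic operations on real numbers. Scalar square roots, exponentials and logarithms, and uniform or Gaussian draws, have unit cost. A *block product* multiplies an $n\times n$ matrix by an $n\times m$ matrix, and $\mathrm{MM}(n,m)\ge n^2$ denotes its cost.

Throughout, $\delta\in(0,1/2]$ is a confidence parameter, $\iota=\ln(nT/\delta)$, and $\tilde O$ hides a fixed power of $\iota$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $|\cdot|$ for the Euclidean norm.

## 3 Sample Reuse for Matrix Prefix Sums

### 3.1 Learning with a Pool of Samples

A *particle* is a pair $(x,\tau)$, consisting of a unit vector $x\in\mathbb C^n$ and a phase $\tau\in\mathbb R$. Phases are drawn from the logistic density $\beta(\tau)=\frac{\pi}{2}(\cosh\pi\tau+1)^{-1}$. The *filter* associated with a loss $C$ is
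$$K(C,\tau)=\exp\big(-(1+i\tau)\eta C/2\big),\qquad\text{so that}\quad K^*K=e^{-\eta C}\preceq I .$$
The learner uses an approximate filter $\tilde K$ and a procedure `Retrain` that samples approximately from $W_s$. Given a pool size $m$, set
$$\varepsilon=\delta/(24mT^3).$$

**Assumption 3.1.**

(a) $\tilde K(C,\tau)$ is a matrix determined by $C$ and $\tau$, with $\|\tilde K\|\le1$ and $\|\tilde K-K\|\le\varepsilon$.

(b) `Retrain`$(s)$ first draws fresh *shared coins*. It then uses private coins to return $m$ i.i.d. unit vectors. Their law is determined by $C_1,\dots,C_s$, the times of the calls so far, and the shared coins so far. Outside an event $\mathcal B$ of probability at most $\varepsilon$, the law in every call satisfies $\|\mathbb E\,xx^*-W_s\|_1\le\varepsilon$.

> **Algorithm 1: `PoolLearn`.** Start with an empty pool. For $t=1,\dots,T$:
>
> 1. If the pool is empty, fill it by calling `Retrain`$(t-1)$, and give each vector an independent phase $\tau\sim\beta$.
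> 2. Delete the first particle $(x,\tau)$ from the pool. Write $x=x'+ix''$ with $x',x''$ real. Play $x'/|x'|$ with probability $|x'|^2$, and $x''/|x''|$ otherwise.
> 3. Observe $C_t$ and update $Y_t$.
> 4. For each remaining particle $(x,\tau)$, compute $y=\tilde K(C_t,\tau)x$ and draw $U\sim\mathrm{Unif}(0,1)$. If $U\le|y|^2$, replace $x$ by $y/|y|$. Otherwise discard the particle.

### 3.2 Exactness of the Rejection Test

Let $\mathcal F_t$ be generated by the adversary's coins, the plays and test outcomes of the rounds before $t$, and the shared coins drawn up to and including Step 1 of round $t$. The matrices $C_1,\dots,C_t$ are $\mathcal F_t$-measurable.

**Theorem 3.2.** *Under Assumption 3.1, the following hold against every adaptive adversary.*

1. *Given $\mathcal F_t$, the particles in the pool after Step 1 of round $t$ are i.i.d.*
2. *The expected loss satisfies*
$$\mathbb EL\le\frac{\eta\,\mathbb EL^*+\ln n+\delta}{1-e^{-\eta}} .$$
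*Moreover, with probability at least $1-\delta$,*
$$L\le e^\eta\Big(L^*+\frac{\ln(2en/\delta)}{\eta}\Big).$$
3. *The expected number of calls to `Retrain` is at most $T/m+\eta\,\mathbb EL^*+\ln n+2$.*

**Proof Sketch.** Each observation concerns a single particle, so conditioning preserves independence. Let $r_t$ be the conditional probability that a particle is rejected in round $t$. Up to approximation errors, $r_t$ is at least $1-e^{-\eta}$ times the conditional expected loss. For a pool created after round $s$ and used until round $u$, the product of the numbers $1-r_t$ is a survival probability, and it is at least $Z_u/Z_s$. Hence $\sum_tr_t\le\ln(Z_0/Z_T)\le\eta L^*+\ln n$. This bounds both the loss and the number of rejected particles. Appendix B has the full proof.

**Remark 3.3.** Part 1 is exact even though the arithmetic is approximate. The common law of the particles need not have second moment close to $W_{t-1}$, and the proof never requires this.

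## 4 Variance Minimization in Nearly Quadratic Time

We now satisfy Assumption 3.1 using few block products. Set
$$D=\lceil n^{0.38}\rceil,\qquad\kappa=1+2\eta\min\{T,D\},\qquad m=\lceil\sqrt\kappa\,\rceil,\qquad\varepsilon_0=\varepsilon/100 .$$

**Realizing the Filter.** Let $\tilde K(C,\tau)$ be the Taylor polynomial of $K(C,\tau)$ of degree $\lceil e|1+i\tau|+\log_2(2/\varepsilon)\rceil$, divided by $1+\varepsilon/2$. If the columns of $X$ are the vectors in the pool, Step 4 only needs $C_tX,C_t^2X,\dots$. The phases enter as column scalings.

**Realizing the Retraining Step.** The next lemma applies a matrix exponential using the inverse of an outdated matrix.

**Lemma 4.1.** *There is an integer $d=O(\iota)$ with the following property. Let $A\succeq0$ and $\bar A$ be symmetric with $\|A-\bar A\|\le\kappa$, and let $Q=(\bar A+(\kappa+2d)I)^{-1}$ be given. Then a fixed polynomial expression $P=P(A,Q)$ satisfies $\|P-e^{-A/2}\|_F\le\varepsilon_0$. It can be applied to $m$ vectors with $\tilde O(\sqrt\kappa)$ block products.*

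We use the lemma with $A=\eta Y_s-jI$, where the integer shift $j$ tracks $\eta\lambda_{\min}(Y_s)$ from below. The shift and the snapshot $(\bar A,Q)$ persist between calls. Initially $j=0$ and $\bar A=0$, which is the snapshot at $s=0$. Let $k=\lceil11\ln(4T/\varepsilon)\rceil$ and $\theta=3\ln(2/\varepsilon_0)$.

> **Algorithm 2: `Retrain`$(s)$.**
>
> 1. Set $A=\eta Y_s-jI$. If $\eta s+j$ has grown by more than $\kappa$ since the last snapshot, set $\bar A=A$ and recompute $Q$. Let $P=P(A,Q)$.
> 2. Draw $g_1,\dots,g_k\sim\mathcal N(0,I)$ as shared coins, and set $\hat F=\frac1k\sum_l|Pg_l|^2$.
> 3. If $\hat F<1/10$ and $j+1\le\eta T$, increase $j$ by one and return to Step 1.
> 4. Produce each of the $m$ outputs independently as follows. Draw $\lceil5\theta^2\rceil$ candidates $v=Pg$ with $g\sim\mathcal N(0,I)$, and accept each with probability $\min\{1,|v|^2/(2\theta\hat F)\}$. Output the first accepted candidate, normalized. If there is none, output $e_1$.

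A division by zero returns zero. This convention matters only on the event $\mathcal B$.

**Theorem 4.2.** *These choices satisfy Assumption 3.1, so the bounds of Theorem 3.2 hold. The expected total time is*
$$\tilde O\big((T+m\eta\,\mathbb EL^*)\cdot\mathrm{MM}(n,m)\big).$$
*In particular, let $\Lambda=\ln(2en/\delta)$. Against every adaptive adversary:*

1. *With $\eta=\min\{1,\sqrt{\Lambda/T}\}$, we have $R(T)\le5\sqrt{T\Lambda}$ with probability at least $1-\delta$. The expected total time is $\tilde O(Tn^2)$.*
2. *Suppose that $L^*\le\bar L$ always holds, for a known $\bar L\in(0,T]$. With $\eta=\min\{1,\sqrt{\Lambda/\bar L}\}$, we have $R(T)\le5\max\{\sqrt{\bar L\Lambda},\Lambda\}$ with probability at least $1-\delta$. The expected total time is $\tilde O(Tn^{2+o(1)})$.*

Preparing each pool slightly in advance removes the amortization.

**Theorem 4.3.** *There is a learner that uses $\tilde O(n^{2+o(1)})$ operations in every round and, against every adaptive adversary, has $R(T)=O(\sqrt{T\ln(n/\delta)})$ with probability at least $1-\delta$.*

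Both theorems are proved in Appendix C.

**Remark 4.4.** Earlier learners perform $\tilde O(T^{1/4})$ matrix-vector products per round, each of which depends on the previous one. Algorithm 1 replaces these by $\tilde O(1)$ block products per round on average. Turning that into a saving in operations requires fast rectangular multiplication, so the result is asymptotic and we make no claim about practical speed.

### 4.1 Lower Bounds

A learner might try to beat quadratic time by reading only part of each loss. The following standard information-theoretic argument rules this out, even for oblivious adversaries. The proof is in Appendix D.

**Theorem 4.5.** *There are absolute constants $c,c_0>0$ such that the following holds for $n\ge c_0\ln(2T)$ and $1\le q\le n^2$. Suppose that a learner reads at most $qT$ matrix entries in expectation on every loss sequence. Then on some fixed sequence*
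$$\mathbb ER(T)\ge c\min\{T,\ n\sqrt{T/q}\}.$$

Once $T$ exceeds a sufficiently large multiple of $\log n$, regret $O(\sqrt{T\log n})$ therefore forces $q=\Omega(n^2/\log n)$.

## 5 Conclusion and Discussion

Testing stored samples and retraining rarely gives the regret of Matrix Hedge against adaptive adversaries, in amortized time within logarithmic factors of the input size. Three questions remain.

First, we do not reach $O(n^2)$ itself, and our small-loss and worst-case time bounds carry a factor $n^{o(1)}$. Second, our learner samples a unit vector and never writes down its density matrix. We do not know whether an explicit density matrix can be maintained as quickly. Third, we treat only rank-one plays. Playing higher-dimensional subspaces would need a different test and a different retraining step.

## A Technical Lemmas

**Lemma A.1** (Sutter et al., 2017, for the Schatten 2-norm). *For Hermitian matrices $H_1,\dots,H_l$,*
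$$\ln\big\|e^{H_1+\dots+H_l}\big\|_F\le\mathbb E_{\tau\sim\beta}\ln\big\|e^{(1+i\tau)H_1}\cdots e^{(1+i\tau)H_l}\big\|_F .$$

**Lemma A.2** (Fast matrix arithmetic).

1. *$\mathrm{MM}(n,m)\le n^2\,\mathrm{polylog}(n)$ for $m\le n^{0.17}$* (Coppersmith, 1982; see Williams, 2014, for the full operation count).
2. *$\mathrm{MM}(n,m)\le n^{2+o(1)}$ for $m\le n^{0.29}$* (Coppersmith, 1997).
3. *A positive definite matrix can be inverted in $O(n^{2.38})$ operations* (Bunch and Hopcroft, 1974; Coppersmith and Winograd, 1990).

The first two parts are usually stated for the product of an $n\times m$ matrix $X$ and an $m\times n$ matrix $X'$. Our shape follows by differentiating $\operatorname{tr}(XX'C)$ with respect to $X'$, at a constant factor in cost (Baur and Strassen, 1983).

**Lemma A.3** (Saff et al., 1975, in the form used by Orecchia et al., 2012). *For all sufficiently large $d$ there is a polynomial $p$ of degree at most $d$ with*
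$$\sup_{y\ge0}\big|e^{-y}-p\big((1+y/d)^{-1}\big)\big|=O(d\,2^{-d}).$$

Chebyshev interpolation on $[0,1]$ finds such a polynomial in $\mathrm{poly}(d)$ operations, losing a factor $O(\log d)$ in the error.

**Lemma A.4.** *Let $P\ne0$ be a real matrix, let $g\sim\mathcal N(0,I)$, and let $\xi=|Pg|^2/\|P\|_F^2$. The mean of $k$ independent copies of $\xi$ lies in $[1/2,2]$ with probability at least $1-2e^{-k/11}$. Also, $\mathbb E(\xi-\theta)_+\le2e^{-3\theta/8}$.*

*Proof.* The variable $\xi$ is a convex combination of $\chi^2_1$ variables. By Jensen's inequality, $\mathbb Ee^{a\xi}\le(1-2a)^{-1/2}$ for all $a<1/2$. Chernoff bounds with $a=1/4$ and $a=-1/2$ give the first claim. The second follows from $y_+\le e^{3y/8}$ and $a=3/8$. ∎

Finally, for nonzero $X,X'\succeq0$, the triangle inequality gives
$$\Big\|\frac{X}{\operatorname{tr}X}-\frac{X'}{\operatorname{tr}X'}\Big\|_1\le\frac{2\|X-X'\|_1}{\operatorname{tr}X}.\tag{1}$$

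## B Sample Reuse Guarantees

An *epoch* is a maximal interval of rounds served by one call to `Retrain`. Let $N_t\ge1$ be the size of the pool after Step 1 of round $t$, and write $\tilde K_t=\tilde K(C_t,\tau)$. Since $\varepsilon\le1/48$, every unit vector $x$ satisfies
$$|\tilde K_tx|^2\ge(e^{-\eta/2}-\varepsilon)^2\ge1/3.\tag{2}$$

### B.1 Proof of Part 1 of Theorem 3.2

We show by induction that, given $\mathcal F_t$, the particles are i.i.d. with an $\mathcal F_t$-measurable law $\nu_t$. In the first round of an epoch this is Assumption 3.1(b).

Suppose that the claim holds in round $t$. The play $w_t$ depends only on the first particle and a private coin. Each test outcome depends only on its own particle, its own coin and $C_t$, and $C_t$ is $\mathcal F_t$-measurable. The $N_t$ pairs (particle, observation) are therefore independent given $\mathcal F_t$. Conditioning on all the observations conditions each particle only on its own.

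If the epoch continues, these observations are exactly what $\mathcal F_{t+1}$ adds to $\mathcal F_t$. By Bayes' rule, the survivors are then i.i.d., with the law given by
$$\int f\,d\nu_{t+1}=\frac1{1-r_t}\int|\tilde K_tx|^2\,f\Big(\frac{\tilde K_tx}{|\tilde K_tx|},\tau\Big)\,d\nu_t,\qquad r_t:=1-\int|\tilde K_tx|^2\,d\nu_t.\tag{3}$$
This completes the induction. ∎

### B.2 Proof of Part 2 of Theorem 3.2

**Lemma B.1.** *There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le\delta/2$ such that, on every run,*
$$\sum_{t=1}^T(r_t+2\varepsilon)\le\eta L^*+\ln n+\Xi .$$

*Proof.* Fix a run outside $\mathcal B$, and an epoch consisting of rounds $s+1,\dots,u$. Hold the realized losses fixed, and define
$$\tilde M(\tau)=\tilde K(C_u,\tau)\cdots\tilde K(C_{s+1},\tau),\qquad M(\tau)=K(C_u,\tau)\cdots K(C_{s+1},\tau).$$
Iterating (3) gives
$$a:=\prod_{t=s+1}^u(1-r_t)=\int|\tilde M(\tau)x|^2\,d\nu_{s+1}(x,\tau).$$
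This is an algebraic identity between the realized measures. It holds however the losses and the endpoint $u$ were chosen.

All the factors are contractions, so $\|\tilde M-M\|\le T\varepsilon$. Under $\nu_{s+1}$ the phase has law $\beta$ and is independent of $x$. Assumption 3.1(b) therefore gives
$$a\ge\mathbb E_\tau\operatorname{tr}(MW_sM^*)-3T\varepsilon .$$
Apply Lemma A.1 to $-\eta C_u/2,\dots,-\eta C_{s+1}/2,-\eta Y_s/2$, in this order. Together with Jensen's inequality, it yields
$$\ln Z_u\le\mathbb E_\tau\ln\operatorname{tr}(Me^{-\eta Y_s}M^*)\le\ln\big(Z_s\,\mathbb E_\tau\operatorname{tr}(MW_sM^*)\big).$$
Hence $Z_u/Z_s\le a+3T\varepsilon$, and so
$$\sum_{t=s+1}^ur_t\le-\ln a\le\ln\frac{Z_s}{Z_u}+\frac{3T\varepsilon}{a}.\tag{4}$$

Let $b_t$ be the product of $1-r_{t'}$ over the rounds $t'<t$ in the epoch of $t$. By (2), $a\ge b_u/3$. Sum (4) over the epochs, and use $Z_0=n$ and $Z_T\ge e^{-\eta L^*}$. The claimed inequality follows with
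$$\Xi=9T\varepsilon\sum_{t=1}^T\frac1{b_t}+2T\varepsilon+T\,\mathbf 1_{\mathcal B}.$$
It also holds on $\mathcal B$, because $r_t\le1$.

It remains to bound $\mathbb E[1/b_t]$. Given $\mathcal F_t$, the number $S_t$ of survivors of round $t$ has mean $(N_t-1)(1-r_t)$. Whether or not the epoch ends,
$$\frac{N_{t+1}}{b_{t+1}}\le\frac{S_t}{b_t(1-r_t)}+m .$$
Thus $\mathbb E[N_{t+1}/b_{t+1}]\le\mathbb E[N_t/b_t]+m$. It follows that $\mathbb E[1/b_t]\le\mathbb E[N_t/b_t]\le mt$. Therefore $\mathbb E\,\Xi\le9mT^3\varepsilon+3T\varepsilon\le\delta/2$. ∎

Let $\ell_t=w_t^\top C_tw_t$ and $\bar\ell_t=\mathbb E[\ell_t\mid\mathcal F_t]$. Since $C_t$ is real symmetric, $x^*C_tx=x'^\top C_tx'+x''^\top C_tx''$. Hence $\bar\ell_t=\int x^*C_tx\,d\nu_t$. By concavity, $I-e^{-\eta C_t}\succeq(1-e^{-\eta})C_t$, so
$$r_t+2\varepsilon\ge\int x^*(I-e^{-\eta C_t})x\,d\nu_t\ge(1-e^{-\eta})\bar\ell_t.\tag{5}$$
Taking expectations in Lemma B.1 proves the first bound.

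Since $\ell_t\in[0,1]$, the process $\exp\sum_{t'\le t}\big(\eta\ell_{t'}-(e^\eta-1)\bar\ell_{t'}\big)$ is a supermartingale. With probability at least $1-\delta/2$, therefore,
$$\eta L\le(e^\eta-1)\sum_t\bar\ell_t+\ln(2/\delta).\tag{6}$$
By Markov's inequality, $\Xi\le1$ with probability at least $1-\delta/2$. On both events, (5) and Lemma B.1 give $\eta L\le e^\eta(\eta L^*+\ln n+1)+\ln(2/\delta)$. This implies the second bound. ∎

### B.3 Proof of Part 3 of Theorem 3.2

Between two consecutive calls, all $m$ particles are either played or rejected. There are $T$ plays in total, and the expected number of rejections is at most $m\,\mathbb E\sum_tr_t$. The expected number of calls is therefore at most $1+T/m+\mathbb E\sum_tr_t$. Now apply Lemma B.1. ∎

## C Running Time and Regret Bounds

### C.1 Basic Lemmas

*Proof of Lemma 4.1.* Since $A\succeq0$ and $\|A-\bar A\|\le\kappa$,
$$A+2dI\preceq Q^{-1}\preceq A+(2\kappa+2d)I\preceq(1+\kappa)(A+2dI).$$
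So $S=Q^{1/2}(A+2dI)Q^{1/2}$ has spectrum in $[1/(1+\kappa),1]$. For $\zeta\in(0,1/2)$, Chebyshev iteration provides a polynomial $\varphi$ of degree $O(\sqrt\kappa\log(1/\zeta))$ with $1-\zeta\le y\varphi(y)\le1$ on this interval. Put
$$V=(I+A/(2d))^{-1},\qquad\tilde V=2d\,\varphi\big(Q(A+2dI)\big)Q=2d\,Q^{1/2}\varphi(S)Q^{1/2}.$$
Then $\tilde V$ is symmetric and $(1-\zeta)V\preceq\tilde V\preceq V\preceq I$.

Let $P=p(\tilde V)$, with $p$ from Lemma A.3. For large $d$ we have $|p|\le2$ on $[0,1]$. By the Markov brothers' inequality, $p$ is then $4d^2$-Lipschitz there. Expanding in the eigenbases of $V$ and $\tilde V$ shows that $\|p(V)-p(\tilde V)\|_F\le4d^2\|V-\tilde V\|_F$. Hence
$$\|P-e^{-A/2}\|_F\le\sqrt n\,\big(4d^2\zeta+O(d\,2^{-d}\log d)\big).$$
This is at most $\varepsilon_0$ for some $d=O(\iota)$ and $\log(1/\zeta)=O(\iota)$. Applying $P$ takes $O(d\sqrt\kappa\log(1/\zeta))$ block products with $A$ and $Q$. ∎

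**Lemma C.1.** *The filter satisfies Assumption 3.1(a). Step 4 of Algorithm 1 uses $\tilde O(T)$ block products in total, in expectation.*

*Proof.* The exponent has norm at most $|1+i\tau|/2$. By $l!\ge(l/e)^l$, each omitted Taylor term of order $l$ has norm at most $2^{-l}$. The truncation error is thus at most $\varepsilon/2$. Dividing by $1+\varepsilon/2$ gives a contraction within $\varepsilon$ of $K$.

At most $mT$ phases are drawn, and $\Pr(|\tau|>y)\le2e^{-\pi y}$. The largest degree used in the whole run therefore has expectation $O(\iota)$. ∎

**Lemma C.2.** *Algorithm 2 satisfies Assumption 3.1(b). Outside $\mathcal B$, we have $j\le\eta\lambda_{\min}(Y_s)$ throughout each call, and $j\ge\eta\lambda_{\min}(Y_s)-\ln(25n)$ at its end.*

*Proof.* Write $F=\|P\|_F^2$. Let $\mathcal B$ be the event that some execution of Step 2 gives $\hat F\notin[F/2,2F]$. There are at most $2T$ executions, and in each of them $P$ is fixed before the Gaussians are drawn. Lemma A.4 gives $\Pr(\mathcal B)\le4Te^{-k/11}\le\varepsilon$. From now on we work outside $\mathcal B$.

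*The shift.* Step 1 ensures that $\|A-\bar A\|\le\kappa$. We claim that $A\succeq0$ always. This holds initially, and it is preserved when $s$ grows. If $\hat F<1/10$, Lemma 4.1 gives
$$\|e^{-A/2}\|_F\le\sqrt{1/5}+\varepsilon_0<e^{-1/2}.$$
Then $A\succeq I$, so increasing $j$ preserves the claim. In this case we also have $j+1\le\eta\lambda_{\min}(Y_s)\le\eta T$, so the increase does take place.

Step 4 is therefore reached with $\hat F\ge1/10$, and hence with $F\ge1/20$. This gives $\operatorname{tr}e^{-A}\ge(\sqrt F-\varepsilon_0)^2\ge1/25$, so $\lambda_{\min}(A)\le\ln(25n)$.

*The samples.* We have $\|PP^\top-e^{-A}\|_1\le\varepsilon_0(2\sqrt F+\varepsilon_0)\le3\varepsilon_0\sqrt F$. By (1),
$$\|PP^\top/F-W_s\|_1\le6\varepsilon_0/\sqrt F\le27\varepsilon_0 .$$
Let $N=2\theta\hat F$, which lies in $[\theta F,4\theta F]$. An accepted and normalized candidate has second moment $X/\operatorname{tr}X$, where
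$$X=\mathbb E\big[\min\{|v|^2,N\}\,vv^\top/|v|^2\big].$$
The matrix $PP^\top-X$ is positive semidefinite. By Lemma A.4, its trace is $\mathbb E(|v|^2-N)_+\le\varepsilon_0F$. So (1) shows that $X/\operatorname{tr}X$ is within $2\varepsilon_0$ of $PP^\top/F$.

A candidate is accepted with probability $\operatorname{tr}X/N\ge1/(5\theta)$. All candidates fail with probability at most $e^{-\theta}\le\varepsilon_0$, which adds at most $2\varepsilon_0$ to the error. The total error is at most $31\varepsilon_0\le\varepsilon$. ∎

### C.2 Proof of Theorem 4.2

Assumption 3.1 holds by Lemmas C.1 and C.2.

*Total time.* The quantity $\eta s+j$ is nondecreasing and never exceeds $2\eta T$. So $Q$ is never recomputed if $T\le D$, and it is recomputed at most $T/D$ times otherwise. By Lemma A.2, this costs $O(Tn^2)$ in total.

By Lemma 4.1, each call to `Retrain` and each increase of $j$ costs $\tilde O(m)$ further block products. By Lemma C.2, the expected number of increases is at most $\eta\,\mathbb EL^*+T\varepsilon$. Theorem 3.2 bounds the number of calls. Together with Lemma C.1, the expected number of block products is
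$$\tilde O\big(T+m(T/m+\eta\,\mathbb EL^*+\ln n+2)\big)=\tilde O(T+m\eta\,\mathbb EL^*),$$
where we used $m=O(\sqrt T)$.

*Part 2.* Since $e^\eta\le1+2\eta\le3$, Theorem 3.2 gives
$$R(T)\le2\eta\bar L+3\Lambda/\eta\le5\max\{\sqrt{\bar L\Lambda},\Lambda\}.$$
Also $m\eta\bar L=O(\sqrt T\cdot\sqrt{\Lambda\bar L})=\tilde O(T)$. Finally, $m=O(\sqrt D)=O(n^{0.19})$, so $\mathrm{MM}(n,m)=n^{2+o(1)}$.

*Part 1.* Take $\bar L=T$. The regret bound follows from Part 2 if $T\ge\Lambda$, and from $R(T)\le T$ otherwise. Since $\min\{T,D\}\le\sqrt{TD}$,
$$\kappa\le1+2\sqrt{\Lambda D}.\tag{7}$$
Thus $m=\tilde O(n^{0.095})$. Splitting the columns into $\tilde O(1)$ groups and applying Lemma A.2 gives $\mathrm{MM}(n,m)=\tilde O(n^2)$. ∎

### C.3 Proof of Theorem 4.3

We may assume that $T\ge\Lambda$, since otherwise any play meets the bound. Let $\eta=\sqrt{\Lambda/T}$, and keep $D$, $\kappa$ and $\varepsilon$ as above. Put
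$$h=\big\lceil\min\{\kappa,1/\eta\}^{1/2}\big\rceil,\qquad H=h^2,\qquad\kappa'=\kappa+8+\ln(25n).$$
Then $\eta H\le4$, and $H\le4\kappa=\tilde O(n^{0.19})$ by (7). Since $\kappa\le3\Lambda/\eta$, we also have $\sqrt{\kappa'}=\tilde O(h)$.

**The learner.** We make three changes to Algorithms 1 and 2.

- Epochs have fixed length $H$. Pools have size $m'=\lceil c'(H+\ln(1/\varepsilon))\rceil$ for a large constant $c'$. The first pool consists of uniform unit vectors. If a pool runs out, the learner plays $e_1$ for the rest of the epoch.
- The pool for the epoch that begins after round $lH$ is drawn by `Retrain`$(s)$ with $s=lH-h$. It is tested against $C_{s+1},\dots,C_{s+h}$ before it is first used. This work is spread over those $h$ rounds.
- A snapshot $\bar A=\eta Y_t-jI$ is taken every $D$ rounds, and its matrix $Q$ is computed over the next $D$ rounds. Each call uses the last $Q$ completed before it starts. Lemma 4.1 is used with $\kappa'$ in place of $\kappa$.

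**The snapshots are recent enough.** Work outside $\mathcal B$, by induction over the steps of the calls. Suppose that the call at time $s$ uses a snapshot taken at time $\bar t$ with shift $\bar j$. Then $\eta(s-\bar t)\le\eta\min\{T,2D\}\le\kappa$.

The last call completed before that snapshot had index $s'\ge\bar t-2H$, where $s'=0$ if there was none. By Lemma C.2,
$$0\le j-\bar j\le\eta(s-s')+\ln(25n)\le\kappa'.$$
Thus $A-\bar A$ is a difference of two positive semidefinite matrices of norm at most $\kappa'$. Hence $\|A-\bar A\|\le\kappa'$, as the proof of Lemma C.2 requires. That lemma also shows that $j$ increases at most $4+\ln(25n)$ times per call.

**Time.** Outside $\mathcal B$, a call costs $\tilde O(h)$ block products of width $m'$. With probability at least $1-\delta$, all phases are $O(\iota)$, and testing a pool then costs $\tilde O(1)$ block products.

Process the call and its $h$ tests in order. After each of the $h$ rounds, spend a $1/h$ fraction of the cost bound for the call, plus the cost bound for one test. The work then finishes on time. Inversions cost $O(n^2)$ per round. By Lemma A.2, each round costs $\tilde O(n^{2+o(1)})$.

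We enforce this budget by switching to $e_1$ permanently if it would be exceeded. That changes the run with probability $O(\delta)$, so we analyze the learner without the cutoff.

**Regret.** Since $\varepsilon\le\eta/6$, inequality (2) shows that a test is passed whenever $U\le e^{-2\eta}$. Draw all the variables $U$ in advance. A particle faces at most $2H$ tests, and all its variables satisfy $U\le e^{-2\eta}$ with probability at least $e^{-16}$, independently of the other particles. By a Chernoff bound, with probability at least $1-T\varepsilon$ no pool runs out.

A pool does not affect the plays before its epoch begins. We may therefore regard it as drawn and tested at that moment, and Appendix B.1 applies to it.

Fix a run outside $\mathcal B$ on which no pool runs out, and an epoch with rounds $s+h+1,\dots,u$. Let $a_0$ and $a_1$ be the probabilities that a fresh particle from `Retrain`$(s)$ survives the realized losses up to rounds $s+h$ and $u$, respectively. Over this epoch, $\sum_tr_t\le\ln a_0-\ln a_1$. As in (4), and since $a_1\ge e^{-16}$,
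$$-\ln a_1\le\ln(Z_s/Z_u)+O(T\varepsilon).$$

To bound $a_0$, let $x_0=x$ and $x_l=K(C_{s+l},\tau)x_{l-1}$. Since $\|K-I\|\le\eta|1+i\tau|/2$, we have $|x_l-x|\le h\eta|1+i\tau|/2$ for $l\le h$. Therefore
$$|x_{l-1}|^2-|x_l|^2=x_{l-1}^*(I-e^{-\eta C_{s+l}})x_{l-1}\ge\eta\,x^*C_{s+l}x-\eta^2h|1+i\tau|-\eta^2/2 .$$
Sum over $l\le h$ and average over the particle. With $\Delta=Y_{s+h}-Y_s$, this gives
$$\ln a_0\le a_0-1\le-\eta\operatorname{tr}(W_s\Delta)+O(\eta^2H+T\varepsilon)\le\ln(Z_{s+h}/Z_s)+O(\eta^2H+T\varepsilon).$$
The last step uses the convexity of $Y\mapsto\ln\operatorname{tr}e^{-\eta Y}$.

The epoch thus contributes at most $\ln(Z_{s+h}/Z_u)+O(\eta^2H+T\varepsilon)$ to $\sum_tr_t$. The first epoch is covered directly by (4). Summing over the epochs gives
$$\sum_{t=1}^Tr_t\le\eta L^*+\ln n+O(\eta^2T+1).$$
By (5) and (6), $R(T)=O(\eta T+\Lambda/\eta)=O(\sqrt{T\Lambda})$ with probability $1-O(\delta)$. Rescaling $\delta$ completes the proof. ∎

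## D Lower Bounds

*Proof of Theorem 4.5.* Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $v=\sigma/\sqrt n$. Put
$$\gamma=\tfrac18\min\{1,n/\sqrt{qT}\},\qquad\alpha=\gamma/\sqrt n .$$
Given $\sigma$, let $G_1,\dots,G_T$ be independent symmetric matrices with zero diagonal. Their entries above the diagonal are independent signs with means $\alpha\sigma_i\sigma_j$. Thus $\mathbb E[G_t\mid\sigma]=\alpha(\sigma\sigma^\top-I)$, which has norm at most $\sqrt n$.

A symmetric matrix with independent, centered, bounded entries on and above the diagonal has norm $O(\sqrt n)$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Corollary 4.4.8). So there is an absolute constant $c_1\ge1$ such that the matrices
$$C_t=\tfrac12\big(I-G_t/(c_1\sqrt n)\big)$$
form a legal loss sequence, except with probability $4Te^{-n}$.

Run the learner on this sequence. We may assume that it reads no entry twice, counting symmetric entries as one. If its observations fit no legal sequence, it stops reading and plays $e_1$. For large $c_0$, its expected number of reads is at most $qT+4T^2n^2e^{-n}\le2qT$.

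Each sign has Kullback–Leibler divergence at most $\alpha^2$ from a fair sign. By the chain rule and data processing, the mutual information between $\sigma$ and any play $w_t$ is at most $2qT\alpha^2\le n/32$.

For a fixed unit vector $w$, the variable $\langle w,\sigma\rangle$ is 1-subgaussian, so $\mathbb Ee^{\langle w,\sigma\rangle^2/4}\le\sqrt2$. The Donsker–Varadhan inequality then gives
$$\tfrac14\,\mathbb E\langle w_t,\sigma\rangle^2\le n/32+\ln\sqrt2 .$$
Hence $\mathbb E\langle w_t,v\rangle^2\le1/2$ for $n\ge4$. Since $G_t$ is independent of $w_t$ given $\sigma$,
$$\mathbb E\big[w_t^\top C_tw_t-v^\top C_tv\big]=\frac{\gamma}{2c_1}\big(1-\mathbb E\langle w_t,v\rangle^2\big)\ge\frac{\gamma}{4c_1}.$$

Illegal sequences contribute at most $4T^2\sqrt n\,e^{-n}$ to the sum of these expectations. Since $\gamma T\ge1/8$, this is at most $\gamma T/(8c_1)$ for large $c_0$. Some legal sequence therefore has expected regret at least $\gamma T/(8c_1)$, which is the claimed bound. ∎
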